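# Persistence Spheres: Sharp Thresholds for Uniform Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the inverse of the persistence sphere map is uniformly continuous. Consider diagrams in a bounded window, with any number of points, which may lie arbitrarily close to the diagonal. We prove that spheres at $L^2$ distance $\eta$ come from diagrams at bottleneck distance $O(\eta^{1/3})$, and that the same bound holds for the $p$-Wasserstein distance when $p>3$. We construct examples showing that no stable weighting improves the exponent or the range of $p$. At $p=3$, on diagrams with $n$ points, the bound fails by a factor of exact order $(\log n)^{1/6}$. For the augmented version of persistence spheres, the sharp range is $p\ge 5/2$ and the sharp exponent is $2/5$. Finally, stable linear representations in Hilbert spaces can reach every $p>2$, but never $p=2$.

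**Keywords:** Topological Data Analysis, Persistence Diagrams, Persistence Spheres, Lift Zonoid, Bottleneck Distance, Inverse Stability

## 1 Introduction

Persistence diagrams (PDs) record the scales at which the topological features of a dataset are born and die. Most learning methods need vectors as input, so PDs are usually mapped into a linear space first. A stability theorem for such a map says that nearby diagrams give nearby vectors. To draw conclusions about diagrams from their vectors, one needs an estimate in the other direction.

**Inverse Estimates for Vectorizations.** There are strong obstructions to bi-Lipschitz embeddings of PDs into Hilbert spaces (Carrière and Bauer, 2019), so inverse estimates usually assume a bound on the number of points or on the total mass. This is the case for the sliced Wasserstein distance (Carrière et al., 2017), for the embeddings of Mitra and Virk (2024) and Bate and Garcia Pulido (2024), and for the recent linear embedding of Bagchi et al. (2026). The estimates weaken as the number of points grows, and noisy data can produce very many points near the diagonal.

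**Persistence Spheres and Their Inverse.** Pegoraro (2025) represents a weighted PD by the support function of its lift zonoid (Koshevoy and Mosler, 1998), and calls this function a persistence sphere. The map is Lipschitz for the 1-Wasserstein distance $W_1$ and, for suitable weightings, its inverse is continuous. No rate is given for the inverse. Pegoraro (2026) replaces the weighting with a signed augmentation on the diagonal. Theorem 3 of that paper is a Hölder inverse estimate in $W_1$ for measures supported in a compact subset of the open half-plane. Our Theorem 4 shows that any estimate of that kind must also involve the mass. We know of no earlier inverse estimate for either version that is uniform in the number of points.

**Main Contributions.** We show that uniform estimates exist once the error is measured in a suitable Wasserstein distance $W_p$, and we find exactly which $p$ are suitable. The answer is the same for every $L^q(\mathbb S^2)$ norm with $2\le q\le\infty$.

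| Representation | Inverse is uniformly continuous in $W_p$ if and only if | Best Hölder exponent |
|---|---|---|
| Weighted spheres (Pegoraro, 2025) | $3<p\le\infty$ | $1/3$ |
| Augmented spheres (Pegoraro, 2026) | $5/2\le p\le\infty$ | $2/5$ |

In particular, both representations control the bottleneck distance $W_\infty$. For every $p$ outside these ranges we find the optimal dependence on the number of points. The negative results in the first row hold for *every* stable weighting, so augmentation achieves something that no reweighting can.

We use two known tools. One is the inversion of the cosine transform by spherical harmonics (Bourgain and Lindenstrauss, 1988; Groemer, 1996). The other is the blur-and-match coupling of Zighem (2026), who uses it, together with oscillating examples, to find a phase transition for sliced Wasserstein distances between probability measures. Two features of PDs require further work. The diagonal moves the threshold from $5/2$ to $3$ and creates a logarithmic failure at the endpoint. Integer multiplicities make bottleneck estimates possible, and our examples show that these estimates are sharp because a single surplus point can be spread along a curve.

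## 2 Preliminaries

### 2.1 Persistence Diagrams

We rotate the birth–death plane by $\pi/4$, so that the diagonal becomes $\Delta=\{y=0\}$ and a point $z=(x,y)$ of a diagram is at distance $y>0$ from it. This only rotates the sphere on which the representations are defined. We use the Euclidean ground metric. The other usual choices change $W_p$ by bounded factors.

Fix $R\ge10$ and the window $\Omega=[-R,R]\times(0,R]$. We write $B_r$ for the open disc of radius $r$ centered at the origin.

**Definition 1.** A PD is a finite sum of Dirac masses in the upper half-plane, with repetitions allowed. We write $\mathcal D$ for the set of PDs supported in $\Omega$, and $\mathcal D_n$ for those with at most $n$ points, counted with multiplicity.

**Definition 2.** A partial matching pairs some points of $\mu$ bijectively with some points of $\nu$. Its *lengths* are the numbers $|z-w|$ for the pairs $(z,w)$, together with the distances to $\Delta$ of all unpaired points. For $1\le p\le\infty$, the distance $W_p(\mu,\nu)$ is the least $\ell^p$ norm of the list of lengths of a partial matching.

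Note that $W_p$ is non-increasing in $p$. A finitely supported integer-valued signed measure $\sigma$ on $\Omega$ gives two PDs, its positive part $\sigma^+$ and its negative part $\sigma^-$.

### 2.2 Lift Zonoids and Persistence Spheres

For $v=(v_0,v_1,v_2)\in\mathbb R^3$ set $\ell_v(z)=v_0+v_1x+v_2y$. For a finite signed measure $\sigma$ with bounded support, set
$$\Lambda\sigma(v)=\int (\ell_v(z))_+\,d\sigma(z),\qquad t_+=\max\{t,0\}.$$
When $\sigma\ge0$, this is the support function of the lift zonoid of $\sigma$. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb S^2)$, and $H^t$ for the $L^2$ Sobolev spaces.

**Definition 3** (Pegoraro, 2025). A function $\omega:\{y>0\}\to(0,1]$ is a *stable weighting* if $z\mapsto\omega(z)(1,z)$ is Lipschitz and has norm at most a constant times $y$. The *persistence sphere* of $\mu$ is $\varphi^\omega_\mu=\Lambda(\omega\mu)|_{\mathbb S^2}$.

A stable weighting, extended by zero to $\Delta$, is Lipschitz and satisfies $\omega\le Cy$.

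**Definition 4.** A stable weighting is *regular* if $y/\omega$ extends smoothly to the closed half-plane.

The stable and effective weightings proposed by Pegoraro (2025) are, in our coordinates,
$$\lambda(z)=\frac{y}{\sqrt2\,|(1,z)|}\qquad\text{and}\qquad\frac2\pi\arctan\frac{\lambda(z)}K,\quad K>0.$$
Both are regular, because $|(1,z)|$ and $t/\arctan t$ are smooth.

**Definition 5** (Pegoraro, 2026). Let $P(x,y)=(x,0)$. The *augmented persistence sphere* of $\mu$ is $S_\mu=\Lambda(\mu-P_\#\mu)|_{\mathbb S^2}$.

The two cited papers prove that $\varphi^\omega$, for stable $\omega$, and $S$ are Lipschitz from $W_1$ to $L^\infty(\mathbb S^2)$.

The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may depend on $R$, on $\omega$ and on the exponents. They never depend on the diagrams or on their number of points.

## 3 Uniform Inversion of Persistence Spheres

**Definition 6.** A map $\Phi$ from $\mathcal D$ to a normed space is *uniformly invertible in $W_p$* if, for all sequences $\mu_k,\nu_k\in\mathcal D$,
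$$\|\Phi(\mu_k)-\Phi(\nu_k)\|\to0\quad\Longrightarrow\quad W_p(\mu_k,\nu_k)\to0.$$

The theorems below are proved in Appendix A.

### 3.1 Continuity Theorems

**Theorem 1.** Let $\omega$ be regular, $n\ge2$ and $\mu,\nu\in\mathcal D_n$. Then
$$W_p(\mu,\nu)\lesssim\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_2^{1/3}\cdot\begin{cases}1&\text{if }3<p\le\infty,\\ (\log n)^{1/6}&\text{if }p=3,\\ n^{1/p-1/3}&\text{if }1\le p<3.\end{cases}$$

**Theorem 2.** Let $\mu,\nu\in\mathcal D_n$. Then
$$W_p(\mu,\nu)\lesssim\|S_\mu-S_\nu\|_2^{2/5}\cdot\begin{cases}1&\text{if }5/2\le p\le\infty,\\ n^{1/p-2/5}&\text{if }1\le p<5/2.\end{cases}$$

### 3.2 Optimality Theorems

Each of these five bounds is attained up to a constant, even in the uniform norm, by diagrams whose spheres are arbitrarily close.

**Theorem 3.** Let $\omega$ be any stable weighting.

(a) For all small $h>0$ and all $n\ge h^{-2}$, there are $\mu,\nu\in\mathcal D_n$ such that, for every $p$,
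$$W_p(\mu,\nu)\gtrsim n^{1/p}h,\qquad\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_\infty\lesssim nh^3.$$

(b) For all large $n$, there are $\mu,\nu\in\mathcal D_n$ such that
$$W_3(\mu,\nu)\gtrsim1,\qquad\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_\infty\lesssim(\log n)^{-1/2}.$$

(c) For all small $h>0$, there are $\mu,\nu\in\mathcal D$ such that
$$W_\infty(\mu,\nu)\ge h,\qquad\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_\infty\lesssim h^3.$$

**Theorem 4.** For all small $h>0$, the following hold with diagrams supported in a fixed compact subset of $\Omega$.

(a) For all $n\ge h^{-9/4}$, there are $\mu,\nu\in\mathcal D_n$ such that, for every $p$,
$$W_p(\mu,\nu)\gtrsim n^{1/p}h,\qquad\|S_\mu-S_\nu\|_\infty\lesssim nh^{5/2}.$$

(b) There are $\mu,\nu\in\mathcal D$ such that
$$W_\infty(\mu,\nu)\ge h,\qquad\|S_\mu-S_\nu\|_\infty\lesssim h^{5/2}.$$

Theorem 3(b) rules out uniform invertibility of $\varphi^\omega$ for every $p\le3$. For $p<5/2$, Theorem 4(a) rules it out for $S$: take $n=\lceil h^{-b}\rceil$ with $\max\{p,9/4\}<b<5/2$. Together with stability, this gives the following.

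**Corollary 1.** Let $\omega$ be regular, and use the norm $\|\cdot\|_q$ with $2\le q\le\infty$.

- The map $\varphi^\omega$ is uniformly invertible in $W_p$ if and only if $p>3$. In that case, on all of $\mathcal D$,
$$W_p(\mu,\nu)^3\lesssim\|\varphi^\omega_\mu-\varphi^\omega_\nu\|_q\lesssim W_1(\mu,\nu).$$
- The map $S$ is uniformly invertible in $W_p$ if and only if $p\ge5/2$. In that case, on all of $\mathcal D$,
$$W_p(\mu,\nu)^{5/2}\lesssim\|S_\mu-S_\nu\|_q\lesssim W_1(\mu,\nu).$$

The powers $3$ and $5/2$ cannot be lowered for any $p$.

**Remark 1.** A window is necessary. The one-point diagrams at $z_k=(2k,1)$ are at mutual bottleneck distance $1$. For any stable $\omega$, the vectors $\omega(z_k)(1,z_k)$ are bounded, so a subsequence of the corresponding spheres converges.

### 3.3 Other Linear Representations

The threshold can be lowered further by changing the norm, but only down to $2$.

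**Theorem 5.** (a) For $2<p\le5/2$ and $\mu,\nu\in\mathcal D$,
$$W_p(\mu,\nu)^p\lesssim\|S_\mu-S_\nu\|_{H^{5/2-p}(\mathbb S^2)}\lesssim W_1(\mu,\nu).$$

(b) Let $\psi$ map $\Omega$ to a Hilbert space, and suppose that $\Phi(\mu)=\int\psi\,d\mu$ is Lipschitz for $W_1$. Then $\Phi$ is not uniformly invertible in $W_2$.

## 4 Conclusion and Broader Impact

In a bounded window, a persistence sphere determines its diagram in the bottleneck distance at a rate that does not depend on the number of points. This gives a guarantee for any reconstruction procedure. If its output lies in the window and reproduces the true sphere with $L^2$ error $\eta$, then its bottleneck error is $O(\eta^{1/3})$ for regular weightings and $O(\eta^{2/5})$ for augmented spheres. Neither guarantee can be improved.

Our results concern spheres as functions on all of $\mathbb S^2$. We have not treated evaluation on a finite grid, or the norms $L^q$ with $q<2$.

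## Appendix A. Proofs of the Results

### A.1 Smooth Test Functions

The first lemma is the classical inversion of the cosine transform, in the form we need.

**Lemma 1.** Let $0\le t<1/2$.

(a) For every $u\in C_c^\infty(B_{7R})$ and every finite signed measure $\sigma$ with bounded support,
$$\Big|\int u\,d\sigma\Big|\lesssim\|u\|_{H^{5/2-t}(\mathbb R^2)}\,\|\Lambda\sigma\|_{H^t(\mathbb S^2)}.$$

(b) The map $z\mapsto\Lambda\delta_z$ is Lipschitz from $\overline\Omega$ to $H^t(\mathbb S^2)$.

*Proof.* Let $Tw(\xi)=\int_{\mathbb S^2}w(v)\langle v,\xi\rangle_+\,dv$. By the Funk–Hecke formula (Groemer, 1996, Section 3.4), $T$ multiplies spherical harmonics of degree $k$ by $\beta_k=2\pi\int_0^1sP_k(s)\,ds$, where $P_k$ is the Legendre polynomial. For $k\ne1$,
$$\beta_k=-\frac{2\pi P_k(0)}{(k-1)(k+2)}.$$
Thus $|\beta_k|\lesssim(1+k)^{-5/2}$ for all $k$, and $|\beta_k|\gtrsim(1+k)^{-5/2}$ for even $k$. Put $\xi(z)=(1,z)/|(1,z)|$. Then
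$$\int_{\mathbb S^2}w\,\Lambda\delta_z=|(1,z)|\,Tw(\xi(z)).\tag{1}$$

(a) Define a smooth even function on $\mathbb S^2$, zero near the equator, by $\tilde u(\pm\xi(z))=u(z)/|(1,z)|$. It equals $Tw$ for a smooth even $w$, and
$$\|w\|_{H^{-t}}\lesssim\|\tilde u\|_{H^{5/2-t}}\lesssim\|u\|_{H^{5/2-t}}.$$
The second inequality holds because $\xi$ is a smooth chart and $u$ is supported in a fixed disc. By (1), $\int u\,d\sigma=\int w\,\Lambda\sigma$, and (a) follows.

(b) If $w$ is smooth and $\|w\|_{H^{-t}}\le1$, then $Tw$ is bounded in $H^{5/2-t}(\mathbb S^2)$, which embeds in $C^1$. So the functions (1) are uniformly Lipschitz in $z\in\overline\Omega$. Take the supremum over $w$. ∎

### A.2 Proof of Theorem 1

Put $\sigma=\mu-\nu$ and $\eta=\|\Lambda(\omega\sigma)\|_2$. If $\eta=0$, then $\sigma=0$ by Lemma 1, so assume $\eta>0$.

Fix a smooth radial probability density $\chi$ supported in $B_1$. Let $h_j=R2^{-j}$ and $\chi_j=h_j^{-2}\chi(\cdot/h_j)$. For an integer $N$ to be chosen later and $0\le j\le N$, set
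$$\kappa_j=\chi_N*\dots*\chi_j,\qquad m_j=\int_{\{y>4h_j\}}|\sigma*\kappa_j|.$$
The kernel $\kappa_j$ is supported in $B_{2h_j}$. In particular $m_0=0$.

The next lemma adapts the coupling of Zighem (2026, Section 2), adding deletion and rounding.

**Lemma 2.** There is a random partial matching of $\mu$ and $\nu$ in which, for every $0\le j\le N$, the expected number of lengths larger than $6h_j$ is at most $m_j$.

*Proof.* List the points with multiplicity. Attach the measure $a_z=\delta_z$ to each point $z$ of $\mu$, and $b_w=\delta_w$ to each point $w$ of $\nu$. For $j=N,N-1,\dots,0$, perform the following round.

1. Convolve every $a_z$ and $b_w$ with $\chi_j$.
2. Remove from each its part in $\{y\le4h_j\}$. Assign the removed mass to the deletion of the corresponding point.
3. Let $a=\sum a_z$ and $b=\sum b_w$. Assign the mass $\int a_zb_w/\max\{a,b\}$ to the pair $(z,w)$. Multiply $a_z$ by $(a-b)_+/a$ and $b_w$ by $(b-a)_+/b$. Here $0/0=0$.

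For each point, the assigned mass and the remaining mass always add up to $1$. During round $j$, each measure is supported within $2h_j$ of its point. So everything assigned in that round has length at most $6h_j$.

After round $j$, the remaining total densities satisfy $ab=0$ and
$$a-b=\mathbf 1_{\{y>4h_j\}}\,(\sigma*\kappa_j).$$
This follows by induction. Step 3 does not change $a-b$, and on $\{y>4h_j\}$ the convolution with $\chi_j$ only uses values in $\{y>3h_j\}\subset\{y>4h_{j+1}\}$. Hence the mass remaining after round $j$ is $m_j$, and this bounds the mass assigned to lengths larger than $6h_j$. Nothing remains after round $0$.

The masses assigned to pairs form a non-negative matrix with row and column sums at most $1$, and the deficits are the masses assigned to deletions. By the Birkhoff–von Neumann theorem, in its substochastic form, this matrix is a convex combination of matrices of partial matchings. Use the coefficients as probabilities. ∎

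**Lemma 3.** We have $\sum_{j=0}^N(h_j^3m_j)^2\le C_0^2\eta^2$, where $C_0$ depends only on $R$ and $\omega$.

*Proof.* Let
$$f_j=\kappa_j*\big(\mathbf 1_{\{y>4h_j\}}\operatorname{sign}(\sigma*\kappa_j)\big),\qquad g_j=h_j^3f_j/\omega.$$
Then $\int f_j\,d\sigma=m_j$. The function $f_j$ is smooth and compactly supported in $B_{7R}\cap\{y\ge2h_j\}$. Differentiating the factor $\chi_j$ gives $|\nabla^kf_j|\lesssim h_j^{-k}$ for $0\le k\le3$.

By regularity, $|\nabla^k(1/\omega)|\lesssim y^{-1-k}\le y^{-1}h_j^{-k}$ on the support of $f_j$. So $|\nabla^kg_j|\lesssim h_j^{3-k}/y$. Squaring and integrating over $y\ge2h_j$ gives
$$\|g_j\|_{H^2}\lesssim h_j^{1/2},\qquad\|g_j\|_{H^3}\lesssim h_j^{-1/2}.$$
For $i\le j$, the Cauchy–Schwarz inequality on the Fourier side now gives
$$|\langle g_i,g_j\rangle_{H^{5/2}}|\le\|g_i\|_{H^3}\|g_j\|_{H^2}\lesssim2^{-(j-i)/2}.$$
Therefore $\|\sum c_jg_j\|_{H^{5/2}}^2\lesssim\sum c_j^2$ for all real $c_j$. Take $c_j=h_j^3m_j$. By Lemma 1(a) with $t=0$,
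$$\sum c_j^2=\int\Big(\sum c_jg_j\Big)\,\omega\,d\sigma\lesssim\eta\Big(\sum c_j^2\Big)^{1/2}.\qquad∎$$

We now prove the theorem. Let $j_0$ be the largest $j\ge0$ with $C_0\eta h_j^{-3}\le1/2$, and let $j_0=0$ if there is none. Choose $N=j_0+\lceil\log_2n\rceil$. In both cases
$$m_{j_0}\le1/2,\qquad h_{j_0}\lesssim\eta^{1/3}.$$
The number of lengths larger than $6h_{j_0}$ in the random matching is an integer with mean at most $1/2$. So it is zero with probability at least $1/2$. This proves the case $p=\infty$.

For finite $p$, condition on this event, which at most doubles expectations. There are at most $2n$ lengths. Grouping them into the intervals $(6h_j,6h_{j-1}]$ and $[0,6h_N]$, we obtain
$$W_p(\mu,\nu)^p\lesssim\sum_{j_0<j\le N}h_j^p\min\{m_j,n\}+nh_N^p.$$
The last term is at most $h_{j_0}^p\lesssim\eta^{p/3}$. We bound the sum with Lemma 3.

- If $p>3$, it is $\lesssim\eta\sum_{j>j_0}h_j^{p-3}\lesssim\eta^{p/3}$.
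- If $p=3$, it is $\lesssim\eta\sqrt{N-j_0}\lesssim\eta\sqrt{\log n}$, by Cauchy–Schwarz.
- If $p<3$, it is $\lesssim\sum_jh_j^p\min\{\eta h_j^{-3},n\}\lesssim n(\eta/n)^{p/3}$, by splitting at $h_j=(\eta/n)^{1/3}$ into two geometric series.

Taking $p$-th roots proves Theorem 1. ∎

### A.3 Proof of Theorem 2

To reach the endpoint we smooth a pair of Kantorovich potentials at a scale that varies from point to point. The lemma is a Sobolev counterpart of the comparisons between Wasserstein and Zolotarev distances due to Rio (2009) on the line and to Bołbotowski and Bouchitté (2025) for order two.

**Lemma 4.** Let $2<s<3$ and $z_1,\dots,z_m,w_1,\dots,w_m\in B_{2R}$. Let $\mathcal C$ be the minimum of $\sum_i|z_i-w_{\pi(i)}|^s$ over all permutations $\pi$. For every $\varepsilon\in(0,1)$ there is $u\in C_c^\infty(B_{3R})$ with
$$\|u\|_{H^s}\lesssim1,\qquad\sum_iu(z_i)-\sum_iu(w_i)\ge\mathcal C-m\varepsilon.$$
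The constant depends only on $s$ and $R$.

*Proof.* Relabel so that the identity is optimal. By linear programming duality there are numbers $f_i,g_k$ with $f_i-g_k\le|z_i-w_k|^s$, and with equality when $i=k$. We may assume $g_1=0$. Define
$$F(z)=\max_i\big(f_i-2^s|z-z_i|^s\big),\qquad G(z)=\varepsilon+\min_k\big(g_k+2^s|z-w_k|^s\big).$$
Suppose that $i$ and $k$ attain these extrema at $z$, and put $a=|z-z_i|$ and $b=|z-w_k|$. Then
$$G(z)-F(z)\ge\varepsilon+2^s(a^s+b^s)-(a+b)^s\ge\varepsilon+a^s+b^s.$$
So $r=(G-F)^{1/s}$ is positive, and $a,b\le r(z)$. It follows that $|\nabla F|,|\nabla G|\le s2^sr^{s-1}$ almost everywhere, and hence that $r$ is $2^{s+1}$-Lipschitz. Since $0\le F(z_1)\le G(z_1)\lesssim1$, both $r$ and $U=(F+G)/2$ are $O(1)$ on $B_{4R}$.

Fix a small constant $c>0$. As $r$ is positive and Lipschitz, there is a smooth Whitney partition of unity $(\theta_k)$ on $\mathbb R^2$ with the following properties (Hörmander, 1983, Section 1.4). Each $\theta_k$ is supported in a disc with center $q_k$ and radius $c\,r(q_k)$, the supports have bounded overlap, and $|\nabla^l\theta_k|\lesssim r(q_k)^{-l}$ for $l\le3$.

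Set $u_0=\sum U(q_k)\theta_k$. On the support of $\theta_k$ we have $|U-U(q_k)|\le Cc\,r^s$, with $C$ depending only on $s$. For small $c$ this gives $|u_0-U|\le r^s/2$, that is, $F\le u_0\le G$. In particular,
$$u_0(z_i)\ge f_i,\qquad u_0(w_i)\le g_i+\varepsilon.\tag{2}$$
For $l=1,2,3$ we have $\nabla^lu_0=\sum(U(q_k)-U)\nabla^l\theta_k$, so $|\nabla^lu_0|\lesssim r^{s-l}$. Thus $u_0$ is bounded in $C^2(B_{4R})$.

If $r(w)\le r(z)$, the bounds for $l=2$ and $l=3$ give
$$|\nabla^2u_0(z)-\nabla^2u_0(w)|\lesssim r(z)^{s-2}\min\{1,|z-w|/r(z)\}.$$
By symmetry and the substitution $w=z+r(z)\zeta$,
$$\iint_{B_{4R}\times B_{4R}}\frac{|\nabla^2u_0(z)-\nabla^2u_0(w)|^2}{|z-w|^{2s-2}}\,dw\,dz\lesssim\int_{B_{4R}}\int_{\mathbb R^2}\frac{\min\{1,|\zeta|^2\}}{|\zeta|^{2s-2}}\,d\zeta\,dz\lesssim1.$$
The left side is the squared $H^{s-2}$ seminorm of $\nabla^2u_0$. So $\|u_0\|_{H^s(B_{4R})}\lesssim1$. Multiply $u_0$ by a fixed cutoff in $C_c^\infty(B_{3R})$ that equals $1$ on $B_{2R}$, and sum (2) over $i$. ∎

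Apply the lemma to the points of $\mu+P_\#\nu$ and $\nu+P_\#\mu$. A bijection between them induces a partial matching of $\mu$ and $\nu$ of no greater cost, so $\mathcal C\ge W_s(\mu,\nu)^s$. The operator $\Lambda$ sends their difference to $S_\mu-S_\nu$. Using Lemma 1(a) and letting $\varepsilon\to0$, we get
$$W_s(\mu,\nu)^s\lesssim\|S_\mu-S_\nu\|_{H^{5/2-s}(\mathbb S^2)},\qquad2<s\le5/2.\tag{3}$$
Take $s=5/2$. Theorem 2 follows, since $W_p\le W_{5/2}$ for $p\ge5/2$, and $W_p\le(2n)^{1/p-2/5}W_{5/2}$ for $p<5/2$ by Hölder's inequality. ∎

### A.4 Fractional Masses on Curves

On a connected set, integer multiplicities can imitate arbitrary real masses, provided the total is an integer.

**Lemma 5.** Let $G$ be a connected finite union of closed segments and circular arcs, and let $\omega$ be Lipschitz on $G$. Let $\rho$ be a finite signed measure on $G$ with $\rho(G)\in\mathbb Z$. For every $\varepsilon>0$ there is a finitely supported integer-valued measure $\sigma$ on $G$ with
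$$\sigma(G)=\rho(G),\qquad\|\Lambda(\omega\sigma)-\Lambda(\omega\rho)\|_\infty\le\varepsilon.$$

*Proof.* The functions $\omega\cdot(\ell_v)_+$, $v\in\mathbb S^2$, are uniformly Lipschitz on $G$, so we may assume that $\rho$ is finitely supported. Since $G$ is connected, $\rho$ is then an integer multiple of a Dirac mass plus finitely many terms $\theta(\delta_{\zeta(1)}-\delta_{\zeta(0)})$. Here $\theta\in\mathbb R$, and $\zeta:[0,1]\to G$ runs through a segment or an arc at constant speed. It suffices to treat one such term. After subtracting the integer part of $\theta$, we may assume $0\le\theta<1$.

Set
$$\sigma_N=\sum_{i=0}^{N-1}\big(\delta_{\zeta((i+\theta)/N)}-\delta_{\zeta(i/N)}\big),\qquad E_N=\bigcup_{i=0}^{N-1}\Big[\frac iN,\frac{i+\theta}N\Big].$$
The measure $\sigma_N$ has total mass zero. With $g_v=(\ell_v\circ\zeta)_+$, the error at $v$ equals
$$\int_0^1(\mathbf 1_{E_N}-\theta)\,\big((\omega\circ\zeta)'g_v+(\omega\circ\zeta)g_v'\big).$$
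The functions $g_v$ and $g_v'$ have uniformly bounded size and variation, so they lie in a compact subset of $L^1$. The same is then true of the second factor in the integral, because $\omega\circ\zeta$ and its derivative are fixed bounded functions. The first factor is bounded and tends to zero weak-* in $L^\infty$, hence uniformly on compact subsets of $L^1$. So the error tends to zero uniformly in $v$. ∎

### A.5 Proof of Theorem 3

Here and in A.6 we may assume that $h=1/M$ for an integer $M$, by replacing $h$ with $1/\lfloor1/h\rfloor$. For a point $a$, define the *triple*
$$\tau_a=\delta_{a-(h,0)}-2\delta_a+\delta_{a+(h,0)}.$$
A direct computation gives
$$\Lambda\tau_a(v)=\big(h|v_1|-|\ell_v(a)|\big)_+.\tag{4}$$
We center triples on the row $A_h=\{(3ih,h):1\le i\le M\}$. For each $v$, at most one $a\in A_h$ has $\Lambda\tau_a(v)\ne0$. Let $w_a$ be the minimum of $\omega$ on the three atoms of $\tau_a$. Then $0<w_a\lesssim h$.

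**Rounding a row.** Given $E\subset A_h$, an integer $k\ge1$ and a sign, let $\rho=\pm k\sum_{a\in E}w_a\tau_a$. All masses of $\rho/\omega$ are at most $2k$ in absolute value, and in each triple one of them is at least $k$ in absolute value.

Round these masses to adjacent integers, from left to right. Round down when the accumulated $\omega$-weighted error is non-negative, and up otherwise. The accumulated error then never exceeds, in absolute value, the maximum of $\omega$ on the atoms, which is $O(h)$. Call the result $\sigma$. Along the row, $(\ell_v)_+$ is bounded and monotone, so summation by parts gives
$$\|\Lambda(\omega\sigma)-\Lambda\rho\|_\infty\lesssim h.\tag{5}$$
Counted with multiplicity, $\sigma$ has at least $k\,\#E$ and at most $6k/h$ points.

Now let $\sigma$ be one rounded row, or a sum of rounded rows at distinct dyadic heights. An atom at height $h$ is at distance at least $h/2$ from $\Delta$ and from every other atom. Each length of a matching involves at most two points, so for finite $p$,
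$$W_p(\sigma^+,\sigma^-)^p\gtrsim\sum_{\text{rows}}k\,\#E\,h^p.\tag{6}$$

**Part (a).** Use one row, with $E=A_h$ and $k=\lfloor nh/6\rfloor\gtrsim1/h$. There are at most $n$ points. By (4) and (5),
$$\|\Lambda(\omega\sigma)\|_\infty\lesssim kh^2+h\lesssim nh^3.$$
By (6), $W_p(\sigma^+,\sigma^-)\gtrsim n^{1/p}h$. For $p=\infty$ this follows directly from the separation of the atoms.

**Part (b).** We stack $J$ rows with random signs. In each row we omit the triples near which the sum of the earlier rows is already large.

For $J<j\le2J$, set $h_j=2^{-j}$ and $k_j=\lceil4^j/J\rceil$, so that $1/J\le k_jh_j^2\le2/J$. Let $\epsilon_j$ be independent uniform signs. We will choose $E_j\subset A_{h_j}$ as a function of the signs $\epsilon_i$ with $i<j$. Put
$$\rho_j=\epsilon_jk_j\sum_{b\in E_j}w_b\tau_b,\qquad F_j=J\,\Lambda\rho_j,$$
where the triples have step $h_j$. By (4), for every $v\in\mathbb R^3$,
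$$F_j(v)=\epsilon_j\sum_{b\in E_j}c_b\big(|v_1|-|\ell_v(b)|/h_j\big)_+,\qquad c_b=Jk_jw_bh_j\lesssim1,\tag{7}$$
and at most one term is non-zero.

Fix $a=(x_a,h_j)\in A_{h_j}$ and $J<i<j$. We evaluate $F_i$ on the lines through $a$, by setting
$$G_{a,i}(t)=\frac{F_i(th_j-x_a,\,1,\,-t)}{\sqrt{1+t^2}},\qquad t\in\mathbb R.$$
By (7), the numerator is a sum of tent functions of $t$ with disjoint supports. Their heights are $c_b\lesssim1$ and their slopes are $c_b(h_i-h_j)/h_i\lesssim1$. Hence $\|G_{a,i}\|_{H^1(\mathbb R)}^2\le C_1$, for a constant $C_1$ that does not depend on the choice of $E_i$. Define recursively
$$E_j=\Big\{a\in A_{h_j}:\ \Big\|\sum_{i<j}G_{a,i}\Big\|_{H^1(\mathbb R)}^2\le2C_1J\Big\}.$$

*Many triples survive.* Each $G_{a,i}$ is $\epsilon_i$ times a function determined by the earlier signs. So the cross terms have mean zero, and $\mathbb E\|\sum_{i<j}G_{a,i}\|_{H^1}^2\le C_1J$. By Markov's inequality, $a\in E_j$ with probability at least $1/2$. We can therefore fix the signs so that
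$$\sum_jh_j\,\#E_j\ge J/2.\tag{8}$$

*The sum is small in every direction.* Let $v\in\mathbb S^2$, and let $j$ be the last index with $F_j(v)\ne0$. If there is none, the sum vanishes. Otherwise $v_1\ne0$, and some $a\in E_j$ has $|\ell_v(a)|\le h_j$.

Put $v'=v-(\ell_v(a),0,0)$, so that $\ell_{v'}(a)=0$. Then $v'=v_1(th_j-x_a,1,-t)$ with $t=-v_2/v_1$. By (7),
$$F_i(v')=|(v_1,v_2)|\,G_{a,i}(t).$$
The $H^1(\mathbb R)$ norm dominates the uniform norm, so $|\sum_{i<j}F_i(v')|\le\sqrt{2C_1J}$. Also by (7), $|F_i(v)-F_i(v')|\lesssim h_j/h_i$ and $|F_j(v)|\lesssim1$. Therefore
$$\Big|\sum_iF_i(v)\Big|\lesssim\sqrt J+\sum_{i<j}\frac{h_j}{h_i}+1\lesssim\sqrt J.$$

Round each row and let $\sigma$ be the sum. By (5),
$$\|\Lambda(\omega\sigma)\|_\infty\lesssim J^{-1/2}+2^{-J}\lesssim J^{-1/2}.$$
By (6) and (8), $W_3(\sigma^+,\sigma^-)^3\gtrsim J^{-1}\sum_jh_j\,\#E_j\ge1/2$. The number of points is at most $\sum_j6k_j/h_j\le7\cdot64^J$. Taking the largest $J$ with $7\cdot64^J\le n$ proves (b).

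**Part (c).** Define a real signed measure $\rho$ on the line $\{y=h\}$ by
$$\omega\rho=-\frac h2\sum_{a\in A_h}\omega(a)\,\tau_a.$$
By (4), $\|\Lambda(\omega\rho)\|_\infty\lesssim h^3$. Each center $a$ has $\rho$-mass $h$, so the centers have total mass exactly $1$.

Let $G$ be the comb made of the vertical segments from $(3ih,h)$ to $(3ih,2h)$, $1\le i\le M$, and the horizontal segment joining their tops. For each side atom $b=a\pm(h,0)$, let $G_b$ be the vertical segment from $b$ down to $\Delta$. Add to $\rho$ a mass at the foot of $G_b$ so that $\rho(G_b)=0$. This does not change $\omega\rho$, since $\omega$ vanishes on $\Delta$.

Apply Lemma 5 on $G$ and on each $G_b$, with errors adding up to at most $h^3$, and discard the atoms on $\Delta$. We obtain an integer-valued $\sigma$ with
$$\sigma(G)=1,\qquad\|\Lambda(\omega\sigma)\|_\infty\lesssim h^3.$$
The diagram $\sigma^+$ has one more point on $G$ than $\sigma^-$. So every partial matching deletes a point of $G$ or pairs it with a point of some $G_b$. The comb is at distance at least $h$ from $\Delta$ and from every $G_b$. Hence $W_\infty(\sigma^+,\sigma^-)\ge h$. ∎

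### A.6 Proof of Theorem 4

Since $\Lambda(P_\#\sigma)(v)=\Lambda\sigma(v_0,v_1,0)$, we have $\|S_{\sigma^+}-S_{\sigma^-}\|_\infty\le2\|\Lambda\sigma\|_\infty$. It therefore suffices to bound $\Lambda\sigma$.

For $0\le i\le M$, let $\gamma_i$ be the uniform probability measure on the circle with center $o=(0,5)$ and radius $r_i=1+ih$. Set
$$\rho=\sum_{i=1}^{M-1}(-1)^{i+1}(\gamma_{i-1}-2\gamma_i+\gamma_{i+1})=\sum_{i=0}^M(-1)^ic_i\gamma_i,\qquad c_i\in\{1,2,3,4\}.$$
We claim that
$$\|\Lambda\rho\|_\infty\lesssim h^{3/2}.\tag{9}$$

The measure $\rho$ annihilates affine functions and is invariant under rotations about $o$. So it suffices to test it against $(x-t)_+$ with $t\ge0$. Let $g(r)$ be the mean of this function on the circle of radius $r\in[1,2]$. Then
$$g'(r)=\frac1\pi\sqrt{(1-t^2/r^2)_+},\qquad g''(r)=\frac{t^2}{\pi r^2\sqrt{r^2-t^2}}\quad\text{for }r>t.$$
The function $g'$ is $\frac12$-Hölder, uniformly in $t$. So the second differences $d_i=g(r_{i-1})-2g(r_i)+g(r_{i+1})$ are $O(h^{3/2})$. They vanish when $r_{i+1}\le t$. When $r_{i-1}\ge t$, they are non-negative and non-increasing in $i$, because $g''$ is non-negative and non-increasing on $r>t$. At most two indices fall in neither case. Hence the alternating sum of the $d_i$ is $O(h^{3/2})$, which is (9).

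**Part (a).** Let $N=\lfloor nh/8\rfloor\gtrsim h^{-5/4}$. Obtain $\sigma$ from $N\rho$ by replacing each $N\gamma_i$ with $N$ equally spaced unit masses. There are at most $4(M+1)N\le n$ points.

On each circle, $(\ell_v)_+$ has a derivative of uniformly bounded variation, so its $k$-th Fourier coefficient is $O(k^{-2})$. Its sum over the $N$ points therefore differs from $N$ times its mean by $O(1/N)$. By (9),
$$\|\Lambda\sigma\|_\infty\lesssim Nh^{3/2}+\frac1{Nh}\lesssim nh^{5/2}.$$
The diagram $\sigma^+$ has $\gtrsim n$ points, each at distance at least $h$ from $\Delta$ and from the points of $\sigma^-$. Thus $W_p(\sigma^+,\sigma^-)\gtrsim n^{1/p}h$.

**Part (b).** Normalize $\rho$ so that its positive and negative parts have mass $1$. Each circle now carries mass $O(h)$, and $\|\Lambda\rho\|_\infty\lesssim h^{5/2}$. To use Lemma 5, we cut a small gap in each circle and connect circles of equal sign through the gaps.

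Let $K$ be the circle of radius $2$ centered at $o+(2,0)$. For even $i$, let $q_i$ be the upper intersection of $K$ with circle $i$. For odd $i$, let $q_i$ be the reflection of that intersection through $o$. The points $q_i$ are $h$-separated and lie on two fixed circles. Their first coordinates are $(-1)^ir_i^2/4$, so points of opposite parity are at least $1/2$ apart.

Remove from circle $i$ the open arc of angular half-width $2h$ around $q_i$, and put half of its mass at each endpoint. Call the new measure $\rho'$.

Each such change moves mass $O(h^2)$ inside the disc of radius $4h$ about $q_i$, and shifts the barycenter of that mass by $O(h^2)$. It therefore changes $\Lambda\rho(v)$ by $O(h^3)$. If the line $\{\ell_v=0\}$ misses the disc, then $(\ell_v)_+$ is affine on the disc and the change is $O(h^4)$. A strip of width $8h$ meets a circle of radius $2$ in at most two arcs of length $O(\sqrt h)$. So any line meets only $O(h^{-1/2})$ of the discs. Hence
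$$\|\Lambda\rho'\|_\infty\lesssim h^{5/2}+h^{-1/2}h^3+h^{-1}h^4\lesssim h^{5/2}.$$

For $1\le i\le M-1$, join circles $i-1$ and $i+1$ by the radial segment through $q_i$. For small $h$, its endpoints avoid the gaps of those circles. The even circles, with their gaps removed, and the segments through the odd gaps form a connected set $G_+$. In the same way, the odd circles and the segments through the even gaps form a connected set $G_-$.

These two sets are at distance at least $h$. Indeed, the radii of distinct circles differ by at least $h$. The segment through $q_i$ is at distance at least $\sin2h\ge h$ from what remains of circle $i$, at least $h$ from the other circles of that parity, and at least $1/2-2h$ from the segments of the opposite parity.

We have $\rho'(G_\pm)=\pm1$. Lemma 5, with $\omega\equiv1$, gives an integer-valued $\sigma$ on $G_+\cup G_-$ with $\sigma(G_+)=1$ and $\|\Lambda\sigma\|_\infty\lesssim h^{5/2}$. Every partial matching of $\sigma^+$ and $\sigma^-$ deletes a point of $G_+$ or pairs it with a point of $G_-$. So $W_\infty(\sigma^+,\sigma^-)\ge h$. ∎

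### A.7 Proof of Theorem 5

(a) The first inequality is (3). By Lemma 1(b), the map $z\mapsto\Lambda(\delta_z-\delta_{Pz})$ is Lipschitz from $\overline\Omega$ to $H^{5/2-p}(\mathbb S^2)$, and it vanishes on $\Delta$. Summing over an optimal partial matching gives the second inequality.

(b) Stability on one-point diagrams shows that $\psi$ is Lipschitz. A Lipschitz curve in a Hilbert space is differentiable almost everywhere, and we apply this on each horizontal line. Let
$$D_h(a)=\psi(a-(h,0))-2\psi(a)+\psi(a+(h,0)),\qquad Q=[0,3)\times[1,4).$$
Then $\|D_h\|/h$ is bounded and tends to zero almost everywhere on $Q$. By dominated convergence, $\int_Q\|D_h\|^2=o(h^2)$.

Take $h=1/M$. By averaging, some translate of $3h\mathbb Z^2$ meets $Q$ in a set $A$ of $M^2$ points with
$$\sum_{a\in A}\|D_h(a)\|^2\le(3h)^{-2}\int_Q\|D_h\|^2=o(1).$$
Averaging again, there are signs $\epsilon_a$ with $\|\sum\epsilon_aD_h(a)\|^2=o(1)$. Let $\sigma=\sum_{a\in A}\epsilon_a\tau_a$. Then $\|\Phi(\sigma^+)-\Phi(\sigma^-)\|\to0$ as $M\to\infty$.

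On the other hand, $\sigma^+$ has $2M^2$ points, each at distance at least $h$ from $\Delta$ and from the points of $\sigma^-$. So $W_2(\sigma^+,\sigma^-)^2\ge2M^2h^2=2$. ∎
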